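\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\hW}{\widehat{\mathbf{W}}}
\newcommand{\dS}{\boldsymbol{\Delta}}
\newcommand{\basil}{\texttt{3BASiL}}

\title{Tracking the Gradient: A Short Convergence Proof\\ for Sparse plus Low-Rank ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \basil{} algorithm of Makni, Meng and Mazumder compresses a layer of a large language model into a sparse matrix plus a low-rank matrix, using a 3-block Alternating Direction Method of Multipliers (ADMM). Their main theorem states that the iterates take steps of size $O(1/\rho_{t-1})$, and therefore converge, when the penalties $\rho_t$ are non-decreasing and have summable reciprocals. The original proof bounds the size of the iterates through three lemmas. We prove the full theorem in under a page, with no auxiliary lemmas. We follow a single number, the largest norm among the current gradient and the last two dual variables, and show that each iteration multiplies it by at most $1+O(1/\rho_{t-1})$. The proof uses no property of the singular value decomposition (SVD), and it treats accepted and rejected low-rank updates alike.
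\end{abstract}

\section{Introduction}

A pre-trained weight matrix becomes cheaper to store and apply when it is replaced by the sum of a sparse matrix and a low-rank matrix. \citet{basil} compute such a decomposition with \basil{}, an ADMM with an increasing penalty and an acceptance rule for the low-rank update. Both constraints are non-convex, so the classical theory of ADMM does not apply. Their Theorem~1 nevertheless guarantees convergence from any initialization.

The difficulty in this theorem is a circular dependence. The steps are short if the gradient and the dual variables are bounded, but those quantities depend on how far the iterates have already moved. Most of the original proof is spent breaking the circle by bounding the iterates themselves, which requires separate estimates for the sparse and low-rank blocks. We show that this part can be omitted.

\medskip
\noindent\textbf{Contributions}~~
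We give a self-contained proof of the theorem with the same hypotheses, the same rate, and a constant depending on the same data (Theorem~\ref{thm:main}). The argument is a single recursion for the gradient and the dual variables. It applies to arbitrary low-rank candidates, including those computed by the randomized SVD used in practice. As a separate complement, we sharpen the constant and show that the sparse component converges even without the acceptance rule (Theorem~\ref{thm:sharp}).

\section{Sparse plus Low-Rank decomposition via ADMM}

\subsection{Problem formulation}

Let $\hW$ be the weight matrix of a layer and $\bX$ its input activations. Fix $\lambda>0$ and put $\bH=\bX^\top\bX+\lambda\bI$. The layer-wise reconstruction problem is
\begin{equation}\label{eq:problem}
\min_{\bS,\bL}\ \ \frac12\bigl\|\bH^{1/2}(\hW-\bS-\bL)\bigr\|_F^2
\qquad\text{s.t.}\quad \bS\in\mathcal{S},\quad \operatorname{rank}(\bL)\le r.
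\end{equation}
Here $\mathcal{S}$ encodes unstructured or N:M sparsity. All we need is that it is closed and contains $\mathbf{0}$. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm.

\subsection{The 3-Block ADMM updates}

The algorithm keeps a sparse copy $\bD$ of $\bS$ and a dual variable $\bV$. From arbitrary $\bS^{(0)},\bL^{(0)},\bD^{(0)},\bV^{(0)}$, it performs the following updates for $t=0,1,\dots$, with penalty $\rho_t>0$.

\medskip
\noindent\textbf{$\bS$-block update}~~ Solve the linear system
\begin{equation}\label{eq:S}
(\bH+\rho_t\bI)\,\bS^{(t+1)}=\bH(\hW-\bL^{(t)})-\bV^{(t)}+\rho_t\bD^{(t)}.
\end{equation}

\noindent\textbf{$\bL$-block update}~~ Form the candidate $\bL^\star=\bH^{-1/2}P_r\bigl(\bH^{1/2}(\hW-\bS^{(t+1)})\bigr)$, where $P_r$ returns a best approximation of rank at most $r$. The \emph{acceptance rule} has a fixed parameter $C_L\ge0$. It sets $\bL^{(t+1)}=\bL^\star$ if $\|\bL^\star-\bL^{(t)}\|_F\le C_L\|\bS^{(t+1)}-\bS^{(t)}\|_F$, and $\bL^{(t+1)}=\bL^{(t)}$ otherwise. Thus we always have
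\begin{equation}\label{eq:L}
\|\bL^{(t+1)}-\bL^{(t)}\|_F\le C_L\|\bS^{(t+1)}-\bS^{(t)}\|_F.
\end{equation}

\noindent\textbf{$\bD$-block and dual updates}~~ With $P_{\mathcal S}$ returning any nearest point of $\mathcal{S}$, set
\begin{equation}\label{eq:DV}
\bD^{(t+1)}=P_{\mathcal S}\bigl(\bS^{(t+1)}+\bV^{(t)}/\rho_t\bigr),
\qquad
\bV^{(t+1)}=\bV^{(t)}+\rho_t(\bS^{(t+1)}-\bD^{(t+1)}).
\end{equation}

\subsection{Convergence of the iterates}

The following is Theorem~1 of \citet{basil}. Our proof is given in full in Appendix~\ref{app:main}.

\begin{thm}\label{thm:main}
Let the penalties $\rho_t$ be positive and non-decreasing, with $\sigma:=\sum_{t=0}^\infty 1/\rho_t<\infty$. Then the iterates above satisfy, for every $t\ge1$,
\begin{equation}\label{eq:main}
\max\bigl\{\|\bS^{(t+1)}-\bS^{(t)}\|_F,\ \|\bL^{(t+1)}-\bL^{(t)}\|_F\bigr\}\le C/\rho_{t-1},
\end{equation}
with $C$ determined by $\bX$, $\hW$, $\lambda$, $\rho_0$, $C_L$, the initialization and $\sigma$. Consequently $\bS^{(t)}$, $\bL^{(t)}$ and $\bS^{(t)}+\bL^{(t)}$ all converge.
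\end{thm}

To see the idea, let $m_t$ be the largest norm among the gradient of the objective at iteration $t$ and the dual variables $\bV^{(t)},\bV^{(t-1)}$. The proof consists of the two estimates
\[
\|\bS^{(t+1)}-\bS^{(t)}\|_F\le \frac{4m_t}{\rho_{t-1}},
\qquad
m_{t+1}\le m_t+(1+C_L)\|\bH\|_2\,\|\bS^{(t+1)}-\bS^{(t)}\|_F .
\]
Substituting the first into the second bounds $m_t$ by a convergent product. The low-rank block enters only through \eqref{eq:L}, so it does not matter how $\bL^\star$ is computed.

\section{A sharper constant}

Theorem~\ref{thm:main} does not prescribe how $C$ depends on $C_L$. The dependence is exponential in Appendix~\ref{app:main}, whereas it is linear in the original proof. We can recover linear dependence by using one fact about the candidate: it fits at least as well as $\bL=\mathbf{0}$. The next result, proved in Appendix~\ref{app:sharp}, is not needed for Theorem~\ref{thm:main}.

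\begin{thm}\label{thm:sharp}
Let the penalties be as in Theorem~\ref{thm:main}, and let $\bL^{(t+1)}\in\{\bL^\star,\bL^{(t)}\}$ be chosen by any rule. Then, for every $t\ge1$,
\[
\|\bS^{(t+1)}-\bS^{(t)}\|_F\le 4M'e^{4\|\bH\|_2\sigma}/\rho_{t-1},
\]
with $M'$ determined by $\bX$, $\hW$, $\lambda$, $\rho_0$ and the initialization. In particular, $\bS^{(t)}$ converges. Under the acceptance rule, \eqref{eq:main} holds with $C=4\max\{1,C_L\}M'e^{4\|\bH\|_2\sigma}$.
\end{thm}

For comparison, the exponent in the constant of \citet{basil} is $3(C_F+C_F^4)\sigma$, where $C_F\ge\max\{1,\|\bH\|_2,\|\bH^{-1/2}\|_2,\|\hW\|_F,\|\bH\hW\|_F\}$.

\section{Related Work}

\noindent\textbf{The original proof}~~
The closest work, and the only earlier proof of Theorem~\ref{thm:main} that we know, is Appendix~A of \citet{basil}. Its first lemma bounds an accepted $\bL^{(t)}$ using the truncated SVD and $\bH^{\pm1/2}$. Its second bounds the dual variable and the steps of $\bD^{(t)}$ through a resolvent expansion. Its third solves an inhomogeneous recursion for the size of the iterates, with separate cases for acceptance and rejection. Steps of $\bD^{(t)}$ are then converted into steps of $\bS^{(t)}$, and \eqref{eq:L} is applied at the end.

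We keep two devices from that proof: bounding $\bV^{(t+1)}$ by testing the projection against $\bD^{(t)}$, and the discrete Gr\"onwall bound $\prod_t(1+c/\rho_t)\le e^{c\sigma}$. Our changes are to track the gradient, to read the step of $\bS^{(t)}$ directly from \eqref{eq:S}, and to use \eqref{eq:L} inside the recursion. These remove the size bounds on $\bL^{(t)}$ and $\bD^{(t)}$, the resolvent expansion, the case analysis, and the passage through the steps of $\bD^{(t)}$.

\medskip
\noindent\textbf{ADMM with increasing penalties for compression}~~
\citet{alps} proved the prototype of Theorem~\ref{thm:main} for pure pruning, also under $\sum_t1/\rho_t<\infty$. Their guarantee has been extended to transposable N:M masks \citep{tsenor} and to quantization \citep{admmq}. These results concern a single constrained matrix and have no low-rank block.

\medskip
\noindent\textbf{Controlling ADMM through the gradient}~~
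When the smooth block is updated last, the dual variable is determined by the gradient. This is a standard tool for non-convex ADMM \citep{hong,wang}. In \basil{} the projection comes last, and inequality \eqref{eq:dual} below plays the corresponding role. \citet{chan} obtain summable steps for plug-and-play ADMM with an increasing penalty by assuming a bounded gradient; see also \citet{gavaskar}. We follow the same route from a bounded gradient to summable steps, but the bound on the gradient is proved by the recursion.

\section{Conclusion and limitations}

The convergence of \basil{} follows from one recursion, whose ingredients are the linear system for $\bS$, the minimality of the projection, and the acceptance rule. Like the original theorem, our results do not assert that the limit is optimal. Penalties with summable reciprocals can lead to a non-optimal limit even in convex robust PCA \citep[Theorem~3]{lin}. Without the acceptance rule, we prove convergence of $\bS^{(t)}$ and make no claim about $\bL^{(t)}$.

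\begin{thebibliography}{9}

\bibitem[Chan et~al.(2017)]{chan}
S.~H. Chan, X.~Wang, and O.~A. Elgendy.
Plug-and-play ADMM for image restoration: Fixed-point convergence and applications.
\emph{IEEE Transactions on Computational Imaging}, 2017. arXiv:1605.01710.

\bibitem[Gavaskar and Chaudhury(2019)]{gavaskar}
R.~G. Gavaskar and K.~N. Chaudhury.
On the proof of fixed-point convergence for plug-and-play ADMM.
arXiv:1910.14325, 2019.

\bibitem[Hong et~al.(2016)]{hong}
M.~Hong, Z.-Q. Luo, and M.~Razaviyayn.
Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems.
\emph{SIAM Journal on Optimization}, 26(1):337--364, 2016.

\bibitem[Lin et~al.(2010)]{lin}
Z.~Lin, M.~Chen, and Y.~Ma.
The augmented Lagrange multiplier method for exact recovery of corrupted low-rank matrices.
arXiv:1009.5055, 2010.

\bibitem[Lucas et~al.(2026)]{admmq}
R.~Lucas, M.~Makni, X.~Meng, A.~Deng, and R.~Mazumder.
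ADMM-Q: An improved Hessian-based weight quantizer for post-training quantization of large language models.
In \emph{COLM}, 2026. arXiv:2605.11222.

\bibitem[Makni et~al.(2026)]{basil}
M.~Makni, X.~Meng, and R.~Mazumder.
3BASiL: An algorithmic framework for sparse plus low-rank compression of LLMs.
arXiv:2603.01376, 2026.

\bibitem[Meng et~al.(2024)]{alps}
X.~Meng, K.~Behdin, H.~Wang, and R.~Mazumder.
ALPS: Improved optimization for highly sparse one-shot pruning for large language models.
arXiv:2406.07831, 2024.

\bibitem[Meng et~al.(2025)]{tsenor}
X.~Meng, M.~Makni, and R.~Mazumder.
TSENOR: Highly-efficient algorithm for finding transposable N:M sparse masks.
arXiv:2505.23949, 2025.

\bibitem[Wang et~al.(2019)]{wang}
Y.~Wang, W.~Yin, and J.~Zeng.
Global convergence of ADMM in nonconvex nonsmooth optimization.
\emph{Journal of Scientific Computing}, 78:29--63, 2019.

\end{thebibliography}

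\newpage
\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Write $\|\cdot\|$ for $\|\cdot\|_F$. Put $K=(1+C_L)\|\bH\|_2$ and $\dS^{(t)}=\bS^{(t+1)}-\bS^{(t)}$, and let $\bG^{(t)}=\bH(\hW-\bS^{(t)}-\bL^{(t)})$ be the negative gradient. For $t\ge1$, define
\[
m_t=\max\bigl\{\|\bG^{(t)}\|,\ \|\bV^{(t)}\|,\ \|\bV^{(t-1)}\|\bigr\}.
\]
Fix $t\ge1$. In this notation, the $\bS$-update \eqref{eq:S} reads
\begin{equation}\label{eq:opt}
\bV^{(t)}+\rho_t(\bS^{(t+1)}-\bD^{(t)})=\bG^{(t)}-\bH\dS^{(t)}.
\end{equation}

\noindent\textbf{$m_t$ bounds the step}~~
The previous dual update gives $\bS^{(t+1)}-\bD^{(t)}=\dS^{(t)}+(\bV^{(t)}-\bV^{(t-1)})/\rho_{t-1}$, so \eqref{eq:opt} becomes
\[
(\bH+\rho_t\bI)\dS^{(t)}=\bG^{(t)}-\bV^{(t)}-\frac{\rho_t}{\rho_{t-1}}\bigl(\bV^{(t)}-\bV^{(t-1)}\bigr).
\]
Since $\bH+\rho_t\bI\succeq\rho_t\bI$ and $\rho_t\ge\rho_{t-1}$, we obtain
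\begin{equation}\label{eq:step}
\|\dS^{(t)}\|\le\frac{2m_t}{\rho_t}+\frac{2m_t}{\rho_{t-1}}\le\frac{4m_t}{\rho_{t-1}}.
\end{equation}

\noindent\textbf{The step bounds the growth of $m_t$}~~
By \eqref{eq:DV}, $\|\bV^{(t+1)}\|$ is the minimum of $\|\bV^{(t)}+\rho_t(\bS^{(t+1)}-\bD)\|$ over $\bD\in\mathcal S$. Taking $\bD=\bD^{(t)}$, which lies in $\mathcal S$ because $t\ge1$, and using \eqref{eq:opt} gives
\begin{equation}\label{eq:dual}
\|\bV^{(t+1)}\|\le\|\bG^{(t)}\|+\|\bH\|_2\|\dS^{(t)}\|.
\end{equation}
Also $\bG^{(t+1)}=\bG^{(t)}-\bH(\dS^{(t)}+\bL^{(t+1)}-\bL^{(t)})$, so \eqref{eq:L} gives
\begin{equation}\label{eq:grad}
\|\bG^{(t+1)}\|\le\|\bG^{(t)}\|+K\|\dS^{(t)}\|.
\end{equation}
Together, \eqref{eq:step}--\eqref{eq:grad} yield
\[
m_{t+1}\le m_t+K\|\dS^{(t)}\|\le(1+4K/\rho_{t-1})\,m_t\le e^{4K/\rho_{t-1}}m_t .
\]

\noindent\textbf{Conclusion}~~
Hence $m_t\le m_1e^{4K\sigma}$ for all $t\ge1$. At $t=0$, inequality \eqref{eq:grad} still holds and we may take $\bD=\mathbf 0$ in the minimum, so
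\[
m_1\le M:=\max\bigl\{\|\bG^{(0)}\|+K\|\dS^{(0)}\|,\ \|\bV^{(0)}+\rho_0\bS^{(1)}\|,\ \|\bV^{(0)}\|\bigr\}.
\]
By \eqref{eq:S}, $M$ is determined by $\bX,\hW,\lambda,\rho_0,C_L$ and the initialization. Now \eqref{eq:step} and \eqref{eq:L} give \eqref{eq:main} with $C=4\max\{1,C_L\}Me^{4K\sigma}$. Since $\sigma<\infty$, the steps of $\bS^{(t)}$ and $\bL^{(t)}$ are absolutely summable, so both sequences and their sum converge.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}
Keep the notation of Appendix~\ref{app:main}. Inequalities \eqref{eq:step} and \eqref{eq:dual} remain valid, as their derivation did not use the $\bL$-update. Put $h=\|\bH\|_2$ and consider the norm $\nu(\bA)=\sqrt h\,\|\bH^{1/2}\bA\|$, which satisfies $\|\bH\bA\|\le\nu(\bA)\le h\|\bA\|$. Define
\[
q_t=\max\bigl\{\nu(\hW-\bS^{(t)}-\bL^{(t)}),\ \nu(\hW-\bS^{(t)})\bigr\}\ \ge\ \|\bG^{(t)}\|.
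\]
Since $\|\bA-P_r(\bA)\|\le\|\bA\|$, the candidate satisfies $\nu(\hW-\bS^{(t+1)}-\bL^\star)\le\nu(\hW-\bS^{(t+1)})$. For either choice of $\bL^{(t+1)}$ and every $t\ge0$, it follows that
\begin{equation}\label{eq:q}
q_{t+1}\le\max\bigl\{\nu(\hW-\bS^{(t+1)}-\bL^{(t)}),\ \nu(\hW-\bS^{(t+1)})\bigr\}\le q_t+h\|\dS^{(t)}\|.
\end{equation}
For $t\ge1$, let $m'_t=\max\{q_t,\|\bV^{(t)}\|,\|\bV^{(t-1)}\|\}\ge m_t$. By \eqref{eq:dual}, \eqref{eq:q} and \eqref{eq:step},
\[
m'_{t+1}\le m'_t+h\|\dS^{(t)}\|\le(1+4h/\rho_{t-1})\,m'_t,
\]
so $m_t\le m'_1e^{4h\sigma}$. The first inequality of \eqref{eq:q} at $t=0$, with the same bound on $\bV^{(1)}$ as before, gives
\[
m'_1\le M':=\max\bigl\{h\|\hW-\bS^{(1)}\|+h\|\bL^{(0)}\|,\ \|\bV^{(0)}+\rho_0\bS^{(1)}\|,\ \|\bV^{(0)}\|\bigr\}.
\]
The claimed step bound now follows from \eqref{eq:step}. It is summable, so $\bS^{(t)}$ converges. Under the acceptance rule, \eqref{eq:L} gives the stated value of $C$.
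\end{proof}

\end{document}
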